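# Non-stationary Online Regression under an Unknown Noise Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for online regression with a drifting parameter depend on the noise only through its level. At a fixed level they grow at least like $n^{1/3}C_n^{2/3}$, where $C_n$ bounds the total variation of the parameter. We determine the minimax cumulative error, up to logarithmic factors, for every bounded kernel and every unimodal sub-exponential noise law. The answer combines a dimension of the kernel with the Fisher information of the smoothed noise. One forecaster attains it for all these laws at once, against adversarial inputs, knowing neither the law nor $C_n$. For uniform or exponential noise in fixed dimension, its error is $\tilde O(C_n)$, with no power of $n$. It runs in nearly linear time for time series, and in polynomial time in any fixed dimension.

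## 1 Introduction

We study online regression with a drifting parameter. Let $\mathcal K$ be a kernel with $\max_x\mathcal K(x,x)=1$, reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi$. In round $t=1,\dots,n$, an adversary who knows the past picks an input $x_t$ and a parameter $\theta_t\in\mathcal H$. The learner sees $x_t$, predicts $\hat y_t$, and then observes
$$y_t=f_t+Z_t,\qquad f_t=\langle\theta_t,\phi(x_t)\rangle .$$
The noise $Z_t$ has a centered law $P$ and is independent of everything that precedes it. The sequence must be *admissible*:
$$\max_t\|\theta_t\|\le B,\qquad \sum_{t=2}^n\|\theta_t-\theta_{t-1}\|\le C_n .$$
The learner is judged by the cumulative error $R_n=\sum_t\mathbb E(\hat y_t-f_t)^2$. We write $\mathfrak R_n(P)$ for its minimax value when $P$ and $C_n$ are known.

We assume that $n\ge2$ and $B$ are known, that $C_n\ge B$, and that $\mathbb Ee^{|Z|/B}\le2$. The variance $\sigma^2$ of the noise may be arbitrarily smaller than $B^2$. By rescaling, we set $B=1$.

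Throughout, $c$ is an absolute constant that may change between occurrences. The symbol $\lesssim$ hides a factor $c\log^c(2n)$, and $\asymp$ hides constants only. The variable $\xi$ is an independent standard Gaussian, with density $\varphi$.

**Related Works.** Baby and Wang (2019) obtained the rate $n^{1/3}C_n^{2/3}\sigma^{4/3}$ for a time series with known $\sigma$. Raj, Gaillard and Saad (2020) treated linear and kernel regression without knowledge of $\sigma$. They asked whether their worse dependence on $\sigma$ is the price of this adaptation. The exponent $1/3$ was later obtained for adversarial exp-concave losses (Baby and Wang, 2021; Zhang et al., 2025), and Li et al. (2026) found the sharp dimension factor $d^{1/3}$. Rokhlin and Karapetyants (2026) bound the dynamic regret for kernels. None of these bounds uses the shape of the noise.

Adaptation to that shape has been studied in batch problems since Stone (1975) and Bickel (1982). Jirak et al. (2014) treat nonparametric regression with one-sided errors, and Compton and Schramm (2026) treat finite-sample linear regression. Gupta et al. (2022) analyze location estimation through the smoothed Fisher information that we use. Compton and Valiant (2025) show that no estimator of a fixed location attains the known-law rate for all symmetric unimodal laws.

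**Contributions.** We determine the price of not knowing the entire noise law. Let $p$ be the density of $Z+\epsilon\xi$ and set $I_\epsilon=\int p'^2/p$. The Jensen and Cramér–Rao inequalities give
$$\epsilon^2\le 1/I_\epsilon\le\epsilon^2+\sigma^2\le\epsilon^2+2.\tag{1}$$
Let $d_{\mathcal K}(\rho)$ be the largest number of inputs whose Gram matrix $K$ is invertible with $\operatorname{Tr}K^{-1}\le\rho^2$. Define
$$D(\epsilon)=\sup_{\epsilon\le r\le1}\frac{C_n}{r}\,d_{\mathcal K}\Big(\frac r\epsilon\Big),\tag{2}$$
$$\Phi_n=\sup_{0<\epsilon\le1}\min\Big\{n\epsilon^2,\ \frac{D(\epsilon)}{I_\epsilon}\Big\}.\tag{3}$$
Our main result, Theorem 2, has two parts.

- A forecaster that knows neither $P$ nor $C_n$ has $R_n\lesssim\Phi_n$ for every $P$.
- For every unimodal $P$, even a forecaster that knows $P$ and $C_n$ suffers $R_n\gtrsim\Phi_n$ on some sequence. The law may be asymmetric, have a discontinuous or unbounded density, or have an atom at its mode.

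Section 2 builds the forecaster. Section 3 states the main theorem and works out the linear and kernel rates. The remaining proofs are in the Appendix.

## 2 Warm-up: Forecasting a Drifting Time Series

The guiding example of this section is $f_t=\theta_t\in[-1,1]$. The arguments are written so that Section 3 can reuse them.

### 2.1 Intuition

A signal of variation $C_n$ makes at most $C_n/\epsilon$ moves of size $\epsilon$. A test suited to the noise detects such a move in about $1/(\epsilon^2I_\epsilon)$ rounds, and each of these rounds costs $\epsilon^2$. This suggests (3) with $D(\epsilon)=C_n/\epsilon$.

A moving average needs $\sigma^2/\epsilon^2$ rounds to detect the same move. For uniform noise, watching the edge of the support takes only about $1/\epsilon$ rounds.

At resolution $\epsilon$, the noise law has about $1/\epsilon$ parameters, which is no more than the signal has. One can therefore hope to learn the right tests at no extra cost. The obstacle is circular: a fine test requires accurate residuals, and accurate residuals require a fine test.

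### 2.2 A Hypothetical Forecaster with Known Tests

Let $c_0$ be a large absolute constant and set
$$m=\lceil c_0\log(2n)\rceil,\quad a_k=10^5(3/4)^k,\quad \epsilon_k=m^3a_k,\quad I^{(k)}=I_{\epsilon_k}.$$
An *expert* $e$ outputs in round $t$ a number $e_t$ that depends only on $x_1,\dots,x_t$. The model enters through one condition on a function $D$ with $D(\epsilon)\ge1/\epsilon$.

**Condition (E).** For each $\eta\in(0,1]$ there is a prior $\pi_\eta$ on countably many experts, not depending on $C_n$, with the following property. For every admissible sequence and every $|z|\le a_0$, some expert satisfies $\max_t|e_t-(f_t-z)|\le\eta$ and
$$\log\frac1{\pi_\eta(e)}\le c\Big(\frac\epsilon\eta\Big)^3D(\epsilon)\log^c\frac{2n}\eta\qquad\text{for all }\epsilon\in[\eta,1].$$

A *test* is a map $\psi:\mathbb R\to[-1,1]$, which may use fresh randomness at each call. It is *valid at scale $k$ with offset $z$* if, for all $0<|v|\le2a_k$,
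$$\operatorname{sign}(v)\,\mathbb E\psi(Z+z+v)\ge\frac{|v|a_kI^{(k)}}{4000},\qquad \mathbb E\psi(Z+z+v)^2\le4a_k^2I^{(k)}.\tag{4}$$
A sequence $\psi_0,\dots,\psi_k$ is *valid* if each $\psi_j$ is valid at scale $j$ with an offset $z_j$ such that $|z_j-z_{j-1}|\le a_j/100$, where $z_{-1}=0$. The learner does not know the offsets.

Algorithm 1 locates $f_t-z_k$ by a noisy binary search (cf. Karp and Kleinberg, 2007). Each step is decided by a vote of sleeping experts (Freund et al., 1997). As in online chaining (Gaillard and Gerchinovitz, 2015), each level has its own weights.

> **Algorithm 1: Nested bisection.**
> **Input:** tests $\psi_0,\dots,\psi_k$ and a small absolute constant $\gamma>0$.
>
> **Init:** for $l=0,\dots,k+40$, set $\eta_l=\min\{1,a_l/8\}$ and $w_l=\pi_{\eta_l}$.
>
> In round $t$:
> 1. Set $u_0=0$. For $l=0,\dots,k+40$:
>    - Expert $e$ is *awake* at level $l$ if $a_l/4\le|e_t-u_l|\le5a_l/4$. It then votes $s_l(e)=\operatorname{sign}(e_t-u_l)$.
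>    - Let $\bar s_l$ be the $w_l$-weighted mean vote of the awake experts, or $0$ if there are none.
>    - Set $u_{l+1}=u_l+a_l/4$ if $\bar s_l\ge0$, and $u_{l+1}=u_l-a_l/4$ otherwise.
> 2. Output $\tilde y_t=u_{k+41}$ and observe $y_t$.
> 3. For each $l$, evaluate $\psi=\psi_{l\wedge k}(y_t-u_l)$ once. Multiply $w_l(e)$ by $1+\gamma(s_l(e)-\bar s_l)\psi$ for each awake expert $e$.

**Lemma 1.** *Run Algorithm 1 on at most $T$ consecutive rounds, with a valid sequence of tests fixed beforehand. With probability at least $1-(k+41)/n^2$,*
$$\sum_t(f_t-z_k-\tilde y_t)^2\le10^{-10}a_k^2T+c\sum_{l=0}^{k+40}\frac{\log\big(n/\pi_{\eta_l}(e^l)\big)}{I^{(l\wedge k)}}$$
*for all experts $e^l$ that stay within $\eta_l$ of $f_t-z_k$ on these rounds.*

*Proof.* Write $g_t=f_t-z_k$. Since $|z_k|\le a_0/25$, we have $|g_t-u_0|\le a_0$. Say that round $t$ *fails at level $l$* if $l$ is the first level with $|g_t-u_{l+1}|>a_{l+1}$.

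If the round fails at no level, then $|g_t-\tilde y_t|\le a_{k+41}\le10^{-5}a_k$. If it fails at level $l$, then $|g_t-\tilde y_t|\le a_l+\sum_{i\ge l}a_i/4=2a_l$. It remains to count failures.

Fix $l$, and put $j=l\wedge k$ and $\Gamma=a_j^2I^{(j)}$. Consider a round in which an expert $e$ is awake and $|e_t-g_t|\le\eta_l$. Then $y_t-u_l=Z_t+z_j+v$, where $v=g_t-u_l+z_k-z_j$. We have $|z_k-z_j|\le3a_l/100$. Hence $v$ has sign $s_l(e)$, and $a_l/16\le|v|\le2a_j$.

By (4), conditionally on the past and on $(x_t,\theta_t)$,
$$\mathbb E[s_l(e)\psi]\ge c_1\Gamma,\qquad\mathbb E\psi^2\le4\Gamma,\qquad\text{where } c_1=(3/4)^{40}/64000 .$$
Let $\Delta_t=|s_l(e)-\bar s_l|\le2$, with $\Delta_t=0$ when $e$ sleeps. Take $\gamma=c_1/32$. Since $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$,
$$\mathbb E\frac1{1+\gamma\Delta_ts_l(e)\psi}\le1-\gamma c_1\Gamma\Delta_t+16\gamma^2\Gamma\Delta_t\le e^{-\gamma c_1\Gamma\Delta_t/2}.$$
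It follows that
$$\frac{\pi_{\eta_l}(e)}{w_l(e)}\exp\Big(\frac{\gamma c_1\Gamma}2\sum_t\Delta_t\Big),$$
stopped just before the first round with $|e_t-g_t|>\eta_l$, is a supermartingale started at $1$. By Markov's inequality and a union bound, with probability at least $1-n^{-2}$ its final value is at most $n^2/\pi_{\eta_l}(e)$ for every $e$.

The update preserves total weight, so $w_l(e)\le1$. For $e=e^l$ we obtain
$$\sum_t\Delta_t\le c\,\Gamma^{-1}\log\big(n/\pi_{\eta_l}(e^l)\big).$$

A failure at level $l$ requires $a_l/2<|g_t-u_l|\le a_l$ and a step away from $g_t$. In such a round $e^l$ is awake and votes against the step, so $\Delta_t\ge1$. The last display therefore bounds the number of failures. Multiply it by $4a_l^2\le4a_j^2$ and sum over $l$. ∎

A failure at a coarse level does no harm to the accurate expert of a finer level, because that expert either sleeps or faces a valid test. This is why the errors of the levels add up rather than multiply.

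### 2.3 Learning the Tests from the Residuals

Suppose that forecasts $\tilde y_t$ have been made on $T$ consecutive rounds. Let $\hat p$ be the histogram density of the perturbed residuals $y_t-\tilde y_t+\epsilon_k\xi_t$, with cells of width $a_k/10^4$. With $b=a_k/100$ and $0/0=0$, define
$$\Psi(y)=\frac{\sqrt{\hat p(y-b)}-\sqrt{\hat p(y+b)}}{\sqrt{\hat p(y-b)}+\sqrt{\hat p(y+b)}},\qquad\psi_k(y)=\Psi(y+\epsilon_k\xi).\tag{5}$$
The function $\Psi$ is the robust statistic of Baraud and Birgé (2018) for two shifts of $\hat p$.

**Lemma 2.** *Let $k\ge0$, $n\epsilon_k^2\ge1$, $|\tilde y_t|\le a_0$, and $cm^5/(a_k^3I^{(k)})\le T\le n$ for a large enough $c$. With probability at least $1-n^{-2}$, the following holds for every $z$. If*
$$\frac1T\sum_t(f_t-z-\tilde y_t)^2\le4\cdot10^{-10}a_k^2,$$
*then $\psi_k$ is valid at scale $k$ with an offset within $a_k/100$ of $z$.*

The proof is in Appendix A. This lemma breaks the circle. An imperfect histogram moves the offset of the test, but (4) still holds for arbitrarily small $v$. Algorithm 1 can therefore track $f_t$, up to an additive constant, accurately enough to learn the next test. The constant is a single number and is cheap to estimate by a running mean.

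> **Algorithm 2: Noise-adaptive forecaster.**
> For each power of two $F\in[1,n]$, run the following in consecutive epochs $k=-1,0,1,\dots$ of length $T_k=\lceil F/a_k^2\rceil$.
> 1. In epoch $-1$, set $\tilde y_t=0$.
> 2. At the start of epoch $k\ge0$, build $\psi_k$ by (5) from epoch $k-1$. Obtain $\tilde y_t$ from a fresh run of Algorithm 1 with $\psi_0,\dots,\psi_k$.
> 3. Add to $\tilde y_t$ the mean of the earlier residuals $y_s-\tilde y_s$ of the current epoch, if any. Clip the result to $[-1,1]$ and call it $\hat y_t^F$.
>
> Predict the exponentially weighted average of the $\hat y_t^F$ under square loss, with learning rate $1/(8Y^2)$, where $Y=1+4\log(2n)$.

**Theorem 1.** *Assume (E), and define $\Phi_n$ from $D$ by (3). For every noise law $P$, Algorithm 2 satisfies $R_n\lesssim\Phi_n$.*

*Proof.* Taking $\epsilon=1$ shows that $\Phi_n\ge1$. Let $F$ be the smallest power of two above $m^{c_2}\Phi_n$, where $c_2$ is a large absolute constant. If $F>n$, the bound $R_n\le4n$ suffices. Otherwise consider the copy with this value of $F$.

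*The scales that are reached.* If $\psi_j$ is ever built, then $T_{j-1}<n$, so $n\epsilon_j^2\ge na_{j-1}^2>F\ge\Phi_n$. In particular there are at most $c\log n$ epochs. Put $\bar\epsilon_j=\min\{\epsilon_j,1\}$. We claim that
$$D(\bar\epsilon_j)/I^{(j)}\le cm^6\Phi_n.\tag{6}$$
If $\epsilon_j\le1$, this follows from (3) and $n\epsilon_j^2>\Phi_n$. If $\epsilon_j>1$, then (1) gives $1/I^{(j)}\le cm^6/I_1$, and $D(1)/I_1\le\Phi_n$ because $n>\Phi_n$.

*Induction over epochs.* We show that, outside an event of probability $c\log^2(n)/n^2$, the tests form a valid sequence and each epoch $k$ satisfies
$$\sum_th_t^2\le2\cdot10^{-10}a_k^2T_k,\qquad\text{where } h_t=f_t-z_k-\tilde y_t.\tag{7}$$
For $k=-1$ this holds because $|f_t|\le1$.

Assume the claim up to epoch $k-1$. Since $1/a_k\le m^3D(\bar\epsilon_k)$, inequality (6) and the choice of $F$ give $T_{k-1}\ge cm^5/(a_k^3I^{(k)})$. Also $2a_{k-1}^2\le4a_k^2$. Lemma 2 with $z=z_{k-1}$ then shows that $\psi_0,\dots,\psi_k$ is valid.

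Now apply Lemma 1, using (E) with $\epsilon=\bar\epsilon_{l\wedge k}$ at level $l$. We have $1\le\bar\epsilon_{l\wedge k}/\eta_l\le cm^3$ and $\eta_l\ge1/(c\sqrt n)$. By (6), the second term in Lemma 1 is at most $m^c\Phi_n\le10^{-10}F\le10^{-10}a_k^2T_k$. This proves (7).

*Removing the offset.* After the first round of an epoch, the error before clipping is $\bar Z_t+\bar h_t-h_t$, where bars denote means over the earlier rounds of the epoch. Hardy's inequality gives $\sum_t\bar h_t^2\le4\sum_th_t^2$. Moreover $\sum_t\mathbb E\bar Z_t^2\le c\log n$. By (7), each epoch costs at most $c(F+\log n)$. The exceptional event costs at most $c$ in total. Hence this copy has error $\lesssim\Phi_n$.

*Aggregation.* If all $|y_t|\le Y$, exp-concavity bounds the square-loss regret against this copy by $8Y^2\log(1+\log_2n)$ (Cesa-Bianchi and Lugosi, 2006, Chapter 3). The complementary event has probability at most $(2n)^{-3}$. The regret never exceeds $4\sum_t(1+|y_t|)$, so that event contributes at most $c$ by Cauchy–Schwarz. Since $Z_t$ is centered and independent of the predictions, the expected regret equals the difference of the two cumulative errors. ∎

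**Corollary 1.** *For the time series, Theorem 1 holds with $D(\epsilon)=C_n/\epsilon$, and Algorithm 2 needs $\lesssim n$ arithmetic operations and Gaussian draws in total.*

*Proof.* Let the experts be sequences of points of the grid $(\eta/2)\mathbb Z\cap[-2a_0,2a_0]$. Let $\pi_\eta$ be the chain that starts uniformly and, in each round, redraws its state uniformly with probability $1/n$. Consider the expert that moves to the nearest grid point whenever it is more than $\eta$ away from $f_t-z$. It moves at most $2C_n/\eta$ times, which gives (E).

Votes depend only on the current state, so one weight per grid point suffices, as in Fixed Share (Herbster and Warmuth, 1998). At each level, only a bounded number of grid points are awake. The sharing step applies one fixed affine map to all weights, so it can be performed lazily. Each test needs two histogram lookups. There are $O(\log n)$ levels, epochs and copies. ∎

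## 3 Non-Stationary Online Regression

To handle inputs, we only need suitable experts.

**Lemma 3.** *For every kernel, (E) holds with the function $D$ of (2).*

Recall that a law is *unimodal* if its distribution function is convex to the left of some point and concave to the right of it.

**Theorem 2.** *For every kernel and every noise law $P$, Algorithm 2 with the experts of Lemma 3 satisfies $R_n\lesssim\Phi_n$. If $P$ is unimodal, then $\mathfrak R_n(P)\gtrsim\Phi_n$, even for sequences fixed in advance. The hidden factors do not depend on $\mathcal K$, $P$ or $C_n$.*

The upper bound follows from Theorem 1 and Lemma 3, which is proved in Appendix B. The lower bound is proved in Appendix C.

**On the Lower Bound:** The usual construction, a random sign held constant on each block, is too weak here. Take a time series with $C_n=1$ and $P=(1-w)\mathcal N(0,1/4)+w\delta_0$, where $w\le1/2$. Then
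$$I_\epsilon\asymp1+\min\{w/\epsilon^2,\ w^2/\epsilon^3\},\qquad\Phi_n\asymp\min\{n^{1/3},\ w^{-2/3}\}.$$
The atom reveals a constant signal within about $1/w$ rounds, so that construction yields only $w^{-1/2}$. Our adversary hides the atom by moving at all dyadic scales at once. Arias-Castro et al. (2005) study a related phenomenon for curves through random points.

### 3.1 Linear Regression

Let the inputs range over the Euclidean unit ball of $\mathbb R^d$. Variation is measured in the Euclidean norm, so the upper bounds also hold under the $\ell_1$ constraint of Raj et al. (2020).

**Corollary 2.** *Theorem 2 holds with $D(\epsilon)\asymp(C_n/\epsilon)\min\{\sqrt d,1/\epsilon\}$. In particular, for every $P$,*
$$R_n\lesssim d^{1/3}n^{1/3}C_n^{2/3}\sigma^{4/3}+C_n .$$
*A version of the forecaster runs in time $n^{O(d)}$ and has $R_n\lesssim d\,\Phi_n$.*

*Proof.* We have $(K^{-1})_{ii}\ge1$, with equality for orthonormal inputs. Thus $d_{\mathcal K}(\rho)=\min\{d,\lfloor\rho^2\rfloor\}$, which gives $D$. The displayed bound follows from (1) and (3).

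For the last claim, repeat the construction of Corollary 1. Take as states an $(\eta/4)$-net of the unit ball, paired with a grid of intercepts. There are at most $(c/\eta)^{d+1}$ states, and (E) holds with $dC_n/\epsilon\le dD(\epsilon)$ in place of $D(\epsilon)$. ∎

**Discussion:** Evaluating (3) for a fixed law and $C_n\le n$ gives the following orders.

| Noise | $I_\epsilon$ | $\Phi_n$ |
|---|---|---|
| finite Fisher information | $1$ | $\min\{d^{1/3}n^{1/3}C_n^{2/3},\ \sqrt{nC_n}\}$ |
| uniform or centered exponential | $1/\epsilon$ | $\min\{\sqrt d\,C_n,\ n^{1/3}C_n^{2/3}\}$ |
| with an atom | $1/\epsilon^2$ | $C_n$ |

The first row agrees with the drift term of Li et al. (2026). The other rows are polynomially smaller, and the same forecaster attains all three. Corollary 2 also answers the question of Raj et al.: the factor $\sigma^{4/3}$ is attainable without knowing $\sigma$.

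### 3.2 Kernel Regression

Suppose that every Gram matrix of $k$ inputs satisfies the capacity condition $\operatorname{Tr}K(K+\lambda\,\mathrm{Id})^{-1}\le A(k/\lambda)^\beta$ for all $\lambda>0$, where $\beta\in(0,1)$. Put $\bar\beta=\max\{\beta,1/2\}$.

**Corollary 3.** *Let $C_n\le n$, and let $I_\epsilon\ge\epsilon^{\alpha-2}/A'$ on $(0,1]$ for some $\alpha\in[0,2]$. Then, up to a factor depending on $A$ and $A'$,*
$$R_n\lesssim C_n\,(n/C_n)^{\left(1-\frac2{\alpha+2\bar\beta}\right)_+}.$$
*This is the minimax rate whenever $P$ is unimodal, $I_\epsilon\asymp\epsilon^{\alpha-2}$ and $d_{\mathcal K}(\rho)\asymp\rho^{2\beta}$.*

*Proof.* Take $k$ inputs with $\operatorname{Tr}K^{-1}\le\rho^2$, and set $\lambda=k/\rho^2$. Jensen's inequality gives
$$\operatorname{Tr}K(K+\lambda\,\mathrm{Id})^{-1}\ge\frac k{1+\lambda\operatorname{Tr}K^{-1}/k}\ge\frac k2 .$$
So $d_{\mathcal K}(\rho)\le2A\rho^{2\beta}$ and $D(\epsilon)\le2AC_n\epsilon^{-2\bar\beta}$. Substitute into (3) and apply Theorem 2. ∎

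**Discussion:** Every law qualifies with $\alpha=2$. The exponent of $n$ is then $\max\{1/3,\beta/(1+\beta)\}$. For every $\beta$, this is below the exponent $(2\beta+1)/(2\beta+3)$ of Raj et al. For uniform noise and $\beta\le1/2$, the exponent is $0$.

Our results have three limits. The constants and logarithms are not tuned for practice. The forecaster is not efficient for large $d$ or for general kernels. Finally, the upper bound holds without unimodality, but we prove it optimal only for unimodal laws.

# Appendix

## A Learning a Test

For densities $p$ and $q$, write $H(p,q)=\|\sqrt p-\sqrt q\|_2$ and $p_v=p(\cdot-v)$.

### A.1 Regularity of the smoothed noise

**Lemma 4.** *Let $n\epsilon^2\ge1$, let $p$ be the density of $Z+\epsilon\xi$, and let $I=I_\epsilon$. Then:*

1. *$\int p''^2/p\le4m^4I/\epsilon^2$;*
2. *$H(p,p_v)\le|v|\sqrt I/2$ for all $v$;*
3. *$H(p,p_v)\ge|v|\sqrt I/4$ for $|v|\le\epsilon/(2m^2)$.*

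*Proof.* By (1), $\epsilon^2I\ge1/(3n)$. Rescale so that $\epsilon=1$.

Let $\chi_k=(-1)^kp^{(k)}/p$. This is the conditional expectation of the Hermite polynomial $\mathrm{He}_k(\xi)$ given $Z+\xi$. Take norms and expectations under $p$, and put $\nu_k=\|\chi_k\|_2$, so that $\nu_1=\sqrt I$. Jensen's inequality and Gaussian hypercontractivity give
$$\nu_k\le\sqrt{k!},\qquad\|\chi_k\|_4\le3^{k/2}\sqrt{k!},\qquad\mathbb Ee^{\chi_1^2/4}\le\sqrt2 .$$
Split according to whether $|\chi_1|\le m$. For $2\le k\le m$ and large $c_0$, this yields
$$\|\chi_1\chi_{k-1}\|_2\le m\nu_{k-1}+c(3m)^{m/2}e^{-m^2/32}\le m\nu_{k-1}+\nu_1 .$$
Since $\chi_k'=\chi_1\chi_k-\chi_{k+1}$, integration by parts gives
$$\nu_k^2=\mathbb E[\chi_{k-1}\chi_k']\le\nu_{k-1}\nu_{k+1}+\nu_k(m\nu_{k-1}+\nu_1).$$
The ratios $\rho_k=\nu_k/\nu_{k-1}$ therefore satisfy $\rho_{k+1}\ge\rho_k-(m+1)$ as long as $\nu_{k-1}\ge\nu_1$.

Suppose that $\rho_2>2m^2$. By induction, $\rho_k\ge m^2$ for $2\le k\le m$. Then $m^{m/2}\ge\nu_m\ge m^{2(m-1)}/\sqrt{3n}$, which is false for large $c_0$. This proves part 1.

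Let $g=\sqrt p$. Then $\int g'^2=I/4$, which gives part 2. Integration by parts also gives $\mathbb E\chi_1^2\chi_2=\frac23\mathbb E\chi_1^4$. Hence
$$4\int g''^2=\mathbb E(\chi_2-\chi_1^2/2)^2=\nu_2^2-\tfrac5{12}\mathbb E\chi_1^4\le4m^4I .$$
Taylor's formula in $L^2(\mathbb R)$ yields $H(p,p_v)\ge|v|\sqrt I/2-v^2m^2\sqrt I/2$, which proves part 3. ∎

### A.2 A robust statistic

The next lemma is a variant of the inequalities of Baraud and Birgé (2018).

**Lemma 5.** *Let $q_+,q_-,r$ be densities. Put $\Psi=(\sqrt{q_+}-\sqrt{q_-})/(\sqrt{q_+}+\sqrt{q_-})$, $A=H(q_+,q_-)$ and $\delta=H(r,q_+)$. Then*
$$\int\Psi^2r\le(A+\delta)^2,\qquad\int\Psi r\ge A^2/4-\delta(2A+\delta).$$

*Proof.* Write $u=\sqrt{q_+}$, $v=\sqrt{q_-}$ and $w=\sqrt r$. We have $\|u\Psi\|_2\le A$ and $|\Psi|\le1$, so $\|w\Psi\|_2\le A+\delta$.

Since $\int(u+v)^2\Psi=\int(u^2-v^2)=0$,
$$\int u^2\Psi=\int\Big(u^2-\frac{(u+v)^2}4\Big)\Psi=\int(u-v)^2\frac{3u+v}{4(u+v)}\ge\frac{A^2}4 .$$
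Finally, $|\int(w^2-u^2)\Psi|\le\delta\|(w+u)\Psi\|_2\le\delta(2A+\delta)$. ∎

### A.3 Proof of Lemma 2

Write $a,\epsilon,I$ for $a_k,\epsilon_k,I^{(k)}$, and let $p$ be the density of $Z+\epsilon\xi$. Given the past and $(x_t,\theta_t)$, the perturbed residual of round $t$ has density $p_{f_t-\tilde y_t}$.

**The histogram.** For a given cell, let $N$ be its count and $\bar N$ the sum of its conditional probabilities. For $|\lambda|\le1$, the variable $\exp(\lambda(N-\bar N)-\lambda^2\bar N)$ has expectation at most $1$.

Apply Markov's inequality at level $e^m$, with $\lambda=\pm i^{-1/2}$ for each $i\le n$, to each of the at most $cm^4/a$ cells that meet $[-m^4,m^4]$. With probability at least $1-n^{-2}/2$, all these inequalities hold. The choice $i=\max\{1,\lceil\bar N/m\rceil\}$ then gives $|N-\bar N|\le2\sqrt{m\bar N}+m$. Hence $(\sqrt N-\sqrt{\bar N})^2\le9m$.

Each perturbed residual leaves $[-m^4,m^4]$ with conditional probability at most $n^{-4}$. So the remaining cells have total $\bar N$ at most $1$, and they are all empty with probability at least $1-n^{-3}$.

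Assume both events and the hypothesis on $z$. Let $\Pi$ denote averaging over cells, and let $\bar p=\frac1T\sum_tp_{f_t-\tilde y_t}$. We bound three distances.

- By the above and the assumption on $T$, we have $H(\hat p,\Pi\bar p)\le\sqrt{cm^5/(aT)}\le b\sqrt I/250$.
- Data processing, convexity of $H^2$ and Lemma 4 give $H(\Pi\bar p,\Pi p_z)\le10^{-5}a\sqrt I=b\sqrt I/1000$.
- On each cell, $\sqrt{\Pi p_z}$ lies between the extreme values of $\sqrt{p_z}$. Cauchy–Schwarz then gives $H(\Pi p_z,p_z)\le10^{-4}a\,\|(\sqrt p)'\|_2=b\sqrt I/200$.

Altogether, $H(\hat p,p_z)\le b\sqrt I/100$.

**The test.** Let $q_\pm=\hat p_{\pm b}$ and $\mu(v)=\mathbb E\psi_k(Z+z+v)=\int\Psi p_{z+v}$. By Lemma 4,
$$0.48\,b\sqrt I\le H(q_+,q_-)\le1.02\,b\sqrt I .$$
Lemma 5 and its mirror image give $\mu(b)\ge b^2I/30$ and $\mu(-b)\le-b^2I/30$. So $\mu$ has a zero $v_0\in(-b,b)$, and $\mu'\ge bI/30$ at some point of $(-b,b)$.

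For $|v|\le3a$, Lemmas 4 and 5 give $\int\Psi^2p_{z+v}\le4a^2I$. Cauchy–Schwarz and part 1 of Lemma 4 then give
$$|\mu''(v)|\le2a\sqrt I\cdot2m^2\sqrt I/\epsilon=4I/m .$$
For large $c_0$, it follows that $\mu'\ge bI/40=aI/4000$ on $[-3a,3a]$. Thus (4) holds with offset $z+v_0$. ∎

## B Experts for Kernel Regression: Proof of Lemma 3

The entry $(K^{-1})_{ii}$ is the inverse squared distance from $\phi(x_i)$ to the span of the other features. It cannot increase when points are removed.

Take $k$ points with $\operatorname{Tr}K^{-1}\le s^2\rho^2$, and keep the $\lfloor k/s^2\rfloor$ points with the smallest diagonal entries. The new trace is at most $\rho^2$. Since $d_{\mathcal K}(1)\ge1$, we obtain
$$d_{\mathcal K}(s\rho)\le2s^2d_{\mathcal K}(\rho)\qquad(s,\rho\ge1).\tag{8}$$
Also $D(\epsilon)\ge C_n/\epsilon\ge1/\epsilon$.

Our experts are binary strings, read by a decoder that sees the inputs in order. A string of length $L$ has prior mass $2^{-2L-1}$, and malformed strings predict $0$. Following Ben-David et al. (2009), a string lists the corrections that a noiseless learner needs.

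### B.1 A fixed parameter

Let $\|\theta\|\le r$ and $0<\eta\le r$. We encode the values $\langle\theta,\phi(x_t)\rangle$ to precision $\eta$. Set
$$k=1+\big\lfloor d_{\mathcal K}(4r/\eta)\log_2(16r^2/\eta^2)\big\rfloor,\qquad\lambda=k\eta^2/(16r^2).$$
The decoder predicts by kernel ridge regression with parameter $\lambda$, fitted to the corrected rounds only. When its error would exceed $\eta$, the string supplies the index of the round and the true value rounded to within $\eta/4$. The decoder outputs this value and stores it.

We claim that fewer than $k$ corrections occur. Otherwise, let $K$ be the Gram matrix of the first $k$ corrected inputs. Let $\tilde f_i$ be the stored values and $\hat f_i$ the ridge predictions. The pivots $v_i$ of the $LDL^\top$ factorization of $\mathrm{Id}+K/\lambda$ satisfy $\prod_iv_i=\det(\mathrm{Id}+K/\lambda)$. They also satisfy (Zhdanov and Kalnishkan, 2010)
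$$\sum_i\frac{(\tilde f_i-\hat f_i)^2}{v_i}=\min_{g\in\mathcal H}\Big\{\lambda\|g\|^2+\sum_i(\tilde f_i-g(x_i))^2\Big\}.$$
Taking $g=\theta$ bounds the right side by $k\eta^2/8$. Each $|\tilde f_i-\hat f_i|$ is at least $3\eta/4$, so $\sum_i1/v_i\le k/4$. By the AM–GM inequality,
$$4^k\le\det(\mathrm{Id}+K/\lambda)=\sum_{S\subseteq[k]}\det(K_S/\lambda).$$
Let $S$ maximize $\det(K_S/\lambda)$, so that this determinant is at least $2^k$. Hadamard's inequality gives $k\le|S|\log_2(16r^2/\eta^2)$. Maximality gives
$$(K_S^{-1})_{ii}=\det K_{S\setminus i}/\det K_S\le1/\lambda .$$
Hence $\operatorname{Tr}K_S^{-1}\le16r^2/\eta^2$ and $|S|\le d_{\mathcal K}(4r/\eta)$. This contradicts the choice of $k$.

The string therefore has at most $c\,d_{\mathcal K}(4r/\eta)\log^2(2nr/\eta)$ bits.

### B.2 A drifting parameter

Let $r_j=2^{-j}$ and $L=\lceil\log_2(4/\eta)\rceil$. Put $\theta^0_t=0$. For $j\ge1$, let $\theta_t^j$ start at $\theta_1$ and be reset to $\theta_t$ whenever their distance exceeds $r_j$. There are at most $C_n/r_j$ resets.

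The layer $\theta^j_t-\theta^{j-1}_t$ has norm at most $3r_j$ and consists of at most $3C_n/r_j$ constant pieces. For $j=1,\dots,L$, encode the endpoints of each piece, and encode its values to precision $\eta/(2L)$ by Section B.1. Encode $z$ to precision $\eta/4$. Since $\|\theta_t-\theta^L_t\|\le\eta/4$, the decoder recovers $f_t-z$ to within $\eta$.

The total length is at most
$$c\log^2\frac{2n}\eta\ \sum_{j=1}^L\frac{C_n}{r_j}\,d_{\mathcal K}\Big(\frac{24Lr_j}\eta\Big).$$
Fix $\epsilon\in[\eta,1]$ and put $r=\max\{r_j,\epsilon\}$. Then $r/r_j\le8\epsilon/\eta$. By (8), the $j$th term is at most
$$cL^2(\epsilon/\eta)^3\,\frac{C_n}r\,d_{\mathcal K}(r/\epsilon)\le cL^2(\epsilon/\eta)^3D(\epsilon).$$
This proves (E). ∎

## C The Lower Bound

### C.1 Structure of a unimodal law

Smoothing can lose information about small shifts. For a unimodal law, the loss is confined to a spike at the mode, which is represented by $g$ in the next lemma.

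**Lemma 6.** *Let $q$ be a smooth unimodal density, $p=q*\varphi$ and $J=\int p'^2/p$. There is a probability density $g$ such that*
$$\int\frac{q_hq_{h'}}p\le1+cJ\big(1+g(h-h')\big)\qquad\text{for all }|h|,|h'|\le1.$$

*Proof.* Put the mode at $0$. Write $M=\int_{-1}^1q$ and $\|u\|_*^2=\int u^2/p$. Every unit interval has mass at most $M$, so
$$M\varphi(|x|+1)\le p(x)\le cM.\tag{9}$$
In particular, some $x_0\in[-1,1]$ has $|p'(x_0)|\le c\sqrt{JM}$.

*Removing cancellations.* Define
$$G(x)=e^{(x_0^2-x^2)/2}p'(x_0)-p'(x)=\int\varphi(x-z)\big(e^{(x_0-x)z}-1\big)q'(z)\,dz .$$
The first expression and (9) give $\|G\|_*^2\le cJ$. In the second expression, the integrand has constant sign, because $zq'(z)\le0$. Set
$$V(x)=\int\varphi(x-z)\min\{|z|,1\}\,|q'(z)|\,dz .$$
Since $|e^u-1|\ge\min\{|u|,1\}/2$, we have $V(x)\le2|G(x)|$ for $|x|\ge2$.

For $|x|\le2$ and $y\in[2,3]$, we have $\varphi(x-z)\le c\varphi(y-z)+c\varphi(-y-z)$. Thus, for $|x|\le2$,
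$$V(x)\le c\int_{2\le|y|\le3}|G(y)|\,dy\le c\sqrt{JM}.$$
Together, these bounds give $\|V\|_*^2\le cJ$.

*Separating the spike.* Let $s(z)=q(z)-q(\operatorname{sign}z)$ for $0<|z|\le1$, and let $s=0$ elsewhere. Then $s\ge0$, and its mass is
$$w=\int_{-1}^1|z|\,|q'(z)|\,dz\le cV(0)\le c\sqrt{JM}.$$
The remainder $\bar q=q-s$ has distributional derivative $q'\mathbf 1_{|z|>1}+\zeta\delta_0$, where $\zeta=q(1)-q(-1)$. The identity
$$p'(x_0)=\int_{|z|>1}\varphi(x_0-z)q'(z)\,dz+\zeta\varphi(x_0)+(s*\varphi')(x_0)$$
gives $|\zeta|\le c\sqrt{JM}$.

*Comparing a shift with $p$.* For $|h|\le1$ and all $u$, we have $|\mathbf 1_{u\ge h}-\Pr(\xi\le u)|\le c\varphi(u)$. Put $u=x-z$ and integrate against $d\bar q(z)$. For almost every $x$, this gives
$$|\bar q(x-h)-(\bar q*\varphi)(x)|\le cV(x)+c|\zeta|\varphi(x).$$
Also $(s*\varphi)(x)\le w\varphi((|x|-1)_+)$. Therefore
$$|q_h-p|\le U+s_h,\qquad U(x)=cV(x)+c\sqrt{JM}\,\varphi((|x|-1)_+).$$
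By (9), $\|U\|_*^2\le cJ$. The support of $s_h$ lies in $[-2,2]$, where $U\le c\sqrt{JM}$ and $p\ge M/c$. Consequently
$$\int\frac{q_hq_{h'}}p-1=\int\frac{(q_h-p)(q_{h'}-p)}p\le cJ+\frac{cw\sqrt{JM}}M+\frac cM\int s_hs_{h'} .$$
Take $g$ to be the autocorrelation of $s/w$, or any density if $w=0$, and use $w^2\le cJM$. ∎

### C.2 A signal that cannot be tracked

Let $\ell=2^\kappa$ with $\kappa\ge0$ an integer, and let $\omega_{j,i}$ be independent uniform signs. For integers $t\ge0$, define
$$W_t=\sum_{j\ge1}2^{-j}\,\omega_{j,\lfloor t2^{j-1}/\ell\rfloor}.\tag{10}$$
Each $W_t$ is uniform on $[-1,1]$. Successive blocks of $\ell$ values are independent and identically distributed.

**Lemma 7.** *Let $P$ be unimodal. Suppose that $\ell=1$, or that $\ell(\kappa+1)\epsilon^2I_\epsilon\le1/c$ for a large enough $c$. For $t<\ell$, every estimator $\hat W$ based on $(\epsilon W_s/2+Z_s)_{s<t}$ satisfies $\mathbb E(\hat W-W_t)^2\ge2^{-9}$.*

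*Proof.* If $\ell=1$, there are no observations and the error is at least $1/3$. Otherwise rescale so that $\epsilon=1$, and put $J=I_1$. Let $Q_\pm$ be the law of $(W_s/2+Z_s)_{s<\ell}$ given $\omega_{1,0}=\pm1$. We show that these two laws are at total variation distance at most $1/2$.

We may assume that $P$ has a smooth density. Indeed, convolution with a narrow Gaussian preserves unimodality (Ibragimov, 1956) and does not increase $J$. The bound passes to the limit because total variation distance is lower semicontinuous under weak convergence.

Let $W$ and $W'$ be independent copies of (10), both conditioned on the given value of $\omega_{1,0}$. Lemma 6 yields
$$1+\chi^2(Q_\pm\,\|\,p^{\otimes\ell})\le\sum_{S\subseteq\{0,\dots,\ell-1\}}(cJ)^{|S|}\ \mathbb E\prod_{t\in S}\Big(1+g\Big(\frac{W_t-W_t'}2\Big)\Big).$$
Condition on $W'$. The density of $W_t/2$ is at most $2$, so the first factor of a product has expectation at most $3$.

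Next let $1\le s\le t$, and condition also on all signs used by $W$ up to time $t-s$. In $W_t$, every digit $j$ with $s2^{j-1}\ge\ell$ is fresh. The sum of these digits is uniform, with density at most $\ell/s$. So the factor at time $t$ has conditional expectation at most $1+2\ell/s\le3\ell/s$.

Sum over the first element of $S$ and over its successive gaps, using $\sum_{s<\ell}1/s\le\kappa$. This gives
$$\chi^2(Q_\pm\,\|\,p^{\otimes\ell})\le\sum_{i\ge1}\big(3cJ\ell(\kappa+1)\big)^i\le\frac14 .$$
Both laws are thus within total variation distance $1/4$ of $p^{\otimes\ell}$, which proves the claim.

Almost surely, $\operatorname{sign}W_t=\omega_{1,0}$. So $\hat W$ fails to have this sign with probability at least $1/4$. Since $\Pr(|W_t|\le1/8)=1/8$, we have $|\hat W-W_t|\ge1/8$ with probability at least $1/8$. ∎

### C.3 Proof of the lower bound in Theorem 2

Fix $0<\epsilon\le r\le1$. Take $k=d_{\mathcal K}(r/\epsilon)$ inputs with $\operatorname{Tr}K^{-1}\le r^2/\epsilon^2$.

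For $\omega\in\{\pm1\}^k$, the minimal interpolant of the values $\epsilon\omega/2$ has squared norm $\epsilon^2\omega^\top K^{-1}\omega/4$. The mean of this quantity over $\omega$ is at most $r^2/4$. So at least three quarters of the patterns have an interpolant of norm at most $r$. By the Sauer–Shelah lemma, there are $k'\ge k/2$ inputs on which every pattern $\epsilon\omega/2$, with $\omega\in\{\pm1\}^{k'}$, has an interpolant $\theta[\omega]$ of norm at most $r$.

Let $\ell=2^\kappa$ be the largest power of two, not exceeding $n$, that Lemma 7 allows. Then $\ell\gtrsim\min\{n,1/(\epsilon^2I_\epsilon)\}$. Present the $k'$ inputs in successive sweeps $t=0,1,\dots$. During sweep $t$, use the parameter
$$\sum_{j\ge1}2^{-j}\,\theta\big[\omega_{j,\lfloor t2^{j-1}/\ell\rfloor}\big],$$
where the $\omega_{j,i}$ are now independent uniform sign vectors. This parameter has norm at most $r$.

Over sweeps $0,\dots,N$, digit $j$ changes at most $N\min\{1,2^{j-1}/\ell\}$ times. Each change costs at most $2^{1-j}r$, so the total variation is at most $Nr(\kappa+2)/\ell$. Take $N=\lfloor C_n\ell/(r(\kappa+2))\rfloor$ and freeze the parameter after sweep $N$. The sequence is then always admissible.

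Up to sweep $N$, the signals at the $k'$ inputs are independent copies of $\epsilon W_t/2$. The observations at other inputs and in earlier blocks are independent of the current block at the current input. Lemma 7 therefore applies to each of these rounds. Averaging over the signs, every forecaster satisfies
$$R_n\ge2^{-11}\epsilon^2\min\{n,\ k'(N+1)\}\gtrsim\min\Big\{n\epsilon^2,\ \frac{C_n\,d_{\mathcal K}(r/\epsilon)}{r\,I_\epsilon}\Big\},$$
where the last step uses $C_nk/r\ge1$. Some fixed choice of signs attains this average. Taking the supremum over $r$ and $\epsilon$ gives $\mathfrak R_n(P)\gtrsim\Phi_n$. ∎
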